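# Stack and Learn: The Price of Coordinating Overlapping Subproblems under Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods for black-box combinatorial optimization split the variables into overlapping subproblems that learn from one shared reward. We study what the overlap costs, on product spaces with arbitrary bounded rewards. Each subproblem is scored against the best fixed assignment of its own variables, with the other variables left as played.

Suppose that a subproblem has at most $d$ variables, a variable lies in at most $\rho$ subproblems, and two subproblems share at most $Q$ variables. Let rewards vary with time, and score each subproblem on its own interval of rounds. For fixed $d$ and alphabet size, and a number of subproblems polynomial in $T$, the minimax regret of the worst-off subproblem is
$$\tilde\Theta\big(\min\{\sqrt{\rho T},\;T^{(Q+1)/(Q+2)}\}\big)$$
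in the worst case over decompositions. For stationary rewards scored over the whole horizon, with $d\ge3$, we prove the lower bound with $\rho^{\alpha}$ and $\alpha Q$ in place of $\rho$ and $Q$, where $\alpha=1-1/(d-1)$. A gap remains in that case.

## 1 Introduction

A black-box objective on $n$ discrete variables is usually too large to search directly. A common remedy is to optimize small groups of variables, and to let the groups overlap so that fewer interactions fall across a boundary. Under full-bandit feedback, this creates a conflict. Each group wants to run its own experiments, but a shared variable takes only one value per round.

Singh et al. (2026) build their method, Divide & Learn, on such decompositions. For $K$ subproblems of size $d$ with pairwise overlap $Q$, they state a regret bound per subproblem with a learning term $d\sqrt{T\log T}$ and a "price of coordination" of order $KQ\sqrt T$. We ask how small this price can be made.

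For arbitrary rewards, no learner can compete with the global optimum (Remark 4.3). We therefore ask that every subproblem have small regret in the context actually played. For disjoint subproblems, independent bandit algorithms achieve this at a rate that does not depend on $K$. Any further cost is caused by overlap.

**Contributions.** Let $A$ be the number of values per variable, and put
$$\Psi(\rho,Q)=\min\Big\{\sqrt{\rho A^dT},\;\;T\,(A^d/T)^{1/(Q+2)},\;\;T\Big\}.$$

- We give an algorithm, **Stack & Learn (S&L)**, whose regret on all subproblems at once is $\tilde O(d\,\Psi(\rho,Q))$. It allows arbitrary bounded rewards on a product space and time-varying decompositions. The bound is logarithmic in $K$ and independent of $n$ (Theorem 5.1).
- We prove a lower bound for time-varying rewards and regret on intervals (Theorem 5.2). For fixed $d$, it matches up to logarithms. If $Q<d/2$ or $A\ge d$, the remaining factor in $d$ is polynomial.
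- In the same setting, $\sqrt\rho$ is the right price for *every* family of $d$-element subproblems once $T\ge\rho^3A^d$ (Theorem 5.3).
- For stationary rewards, fixed $d\ge3$, $Q\ge1$ and $\rho\ge2$, we prove the lower bound $\tilde\Omega(\Psi(\rho^\alpha,\alpha Q))$ with a fixed decomposition and $\tilde\Omega(\Psi(\rho,\alpha Q))$ with a time-varying one (Theorem 5.4).

## 2 Related Work

**Decomposed and Structured Bandits.** Amin et al. (2011) and Zimmert and Seldin (2018) bound global regret by assuming that the reward respects a known structure. Singh et al. (2026) introduce the overlap parameters used here, and coordinate subproblems through dual variables. They prove no lower bound. We assume no relation between the reward and the decomposition.

**Regret against Modifications.** Our objective is a case of $\Phi$-regret (Greenwald and Jafari, 2003) with time selection (Blum and Mansour, 2007). The standard approach weights the modifications and plays a fixed point of their mixture (Stoltz and Lugosi, 2007; Gordon et al., 2008).

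The closest algorithm is that of Cai et al. (2024), which builds on Zhang et al. (2024). It samples an approximate fixed point by composing random modifications. Its regret is $O(\sqrt{T\log|\Phi|})$, given an oracle for the whole reward function. Our sampling step is theirs, with a geometric length and a uniform starting point. The new ingredient is an estimator that works from a single reward.

**Local Optimality and Coalitions.** Bowling and Zinkevich (2012) study regret against nearby hypotheses with full information. Pearce and Tambe (2007) study solutions that no small group of variables can improve. Benadè et al. (2026) convert offline local search into stochastic bandit algorithms. Li et al. (2026) show that independent common-reward learners can miss joint improvements. Liu et al. (2026) study the computation of strategies that minimize coalition gains. Steier (2026) bounds the sum of the members' unilateral gains under bandit feedback, which does not control a joint deviation. We know of no earlier minimax bounds for joint deviations of overlapping groups under bandit feedback.

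## 3 Preliminaries

**Problem Statement.** A solution is a point of $\mathcal X=\{0,\dots,A-1\}^n$, where $A\ge2$. We call its coordinates *positions*. Logarithms are natural, and $H_m=\sum_{j=1}^m1/j$ with $H_0=0$. The letters $c$ and $c_d,C_d$ denote positive constants that are, respectively, absolute or dependent only on $d$.

**Decompositions.** A decomposition is a list $\mathcal D=(S_k,\mathcal T_k)_{k\le K}$, known to the learner. Subproblem $k$ has a nonempty set of positions $S_k\subseteq[n]$ and is *active* in the rounds $\mathcal T_k\subseteq[T]$. Activation sets also appear in the analysis of Singh et al. (2026), whose windows change over time. We allow many subproblems to be active at once.

A decomposition is *fixed* if every $\mathcal T_k=[T]$. For a family of sets $\mathcal S$, let $\mathcal S^{\rm int}$ list every $S\in\mathcal S$ with every interval of rounds. This gives interval regret in the sense of Hazan and Seshadhri (2009), with $K\le|\mathcal S|T^2$.

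**Patches.** A patch $\phi=(k,u)$ consists of a subproblem and an assignment $u$ of its positions. Write $S(\phi)=S_k$ and $\mathcal T(\phi)=\mathcal T_k$. The point $\phi(x)$ is $x$ with the positions in $S_k$ overwritten by $u$. There are at most $N=KA^d$ patches.

## 4 The S&L Algorithm

### 4.1 Online Learning Formulation

In round $t$, the learner plays $x_t\in\mathcal X$ and observes one number $r_t$. Every evaluation counts as a round.

**Definition 4.1 (Assumptions).**

- **A.1 (Bounded rewards.)** The functions $f_t:\mathcal X\to[0,1]$ are fixed in advance. Given the past and the learner's random choices, $r_t\in[0,1]$ has mean $f_t(x_t)$.
- **A.2 (Size.)** Every $|S_k|\le d$.
- **A.3 (Multiplicity.)** In each round, a position lies in at most $\rho$ distinct active sets.
- **A.4 (Overlap.)** In each round, distinct active sets share at most $Q$ positions, where $0\le Q\le d-1$.

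A decomposition satisfying A.2–A.4 has *type* $(d,\rho,Q)$. Rewards are *stationary* if their distribution at each $x$ is the same in all rounds.

**Definition 4.2 (Subproblem Regret).** The regret against a patch is
$$R(\phi)=\sum_{t\in\mathcal T(\phi)}\big[f_t(\phi(x_t))-f_t(x_t)\big].$$
The minimax subproblem regret is
$$\mathfrak R(\mathcal D)=\inf_{\text{learner}}\ \sup_{\text{rewards}}\ \max_\phi\ \mathbb E\,R(\phi).$$
We write $\mathfrak R_{\rm st}(\mathcal D)$ when the rewards must be stationary.

If the subproblems of a fixed decomposition partition $[n]$ and the reward is additive over them, their expected regrets sum to the usual global regret.

**Remark 4.3 (Choice of benchmark).** Singh et al. (2026) evaluate a subproblem with the outside positions set to a global optimum $x^*$. In the additive case this agrees with Definition 4.2. In general it is unattainable, by a folklore example.

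Take noiseless rewards $f(x)=\mathbf 1[x=x^*]$ with $x^*$ uniform, and let $T\le A^n/4$. Until it plays $x^*$, the learner acts as it would on zero rewards. It therefore finds $x^*$ with probability at most $1/4$, and in any round it matches $x^*$ on $S_k$ with probability at most $3/4$. Both global regret and their subproblem regret are at least $T/4$. This $f$ is bounded and 1-Lipschitz in Hamming distance, so their Corollary 5.3 needs more than its four stated assumptions.

We also take the maximum over subproblems, where they take the average. Our upper bound covers both. Our lower bounds concern the maximum.

### 4.2 Algorithm Overview

S&L keeps a weight for each patch. It covers a uniformly random solution with a stack of sampled patches, and uses the resulting reward to update many weights.

**Algorithm 1 (S&L).** *Parameters:* $\epsilon\in(0,1/2]$ and $\eta>0$. Let $v_1$ be uniform on all patches. In each round $t$:

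1. Let $w_t$ be $v_t$ conditioned on the active patches. If none is active, play arbitrarily and keep all weights.
2. Draw $M\ge0$ with $\Pr[M=m]=\epsilon(1-\epsilon)^m$. Independently draw $\phi_1,\dots,\phi_M\sim w_t$ and a uniform $z\in\mathcal X$.
3. Play $x_t=\phi_1(\phi_2(\cdots\phi_M(z)))$ and observe $r_t$.
4. For each active patch, put $\hat\ell_t(\phi)=(1-r_t)G(\phi)$, with $G$ defined in (2).
5. Keep the inactive weights, and update the active ones by
$$v_{t+1}(\phi)=\frac{v_t(\phi)}{(1+\eta\hat\ell_t(\phi))Z_t},\qquad Z_t=\sum_\psi\frac{w_t(\psi)}{1+\eta\hat\ell_t(\psi)}.$$

Step 5 combines the specialists update of Freund et al. (1997) with a logarithmic loss transform related to that of Neu (2015). A round takes time polynomial in $n$, $N$ and $M$.

#### 4.2.1 Coordination Strategy

Each position takes its value from the highest patch that covers it, as in the dead leaves model of Matheron (1968). Given $M\ge1$, removing the top patch leaves a stack with the original distribution. Hence, conditionally on the past, every function $g$ satisfies
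$$\mathbb E\,g(x_t)=\epsilon\,\mathbb E\,g(z)+(1-\epsilon)\sum_\phi w_t(\phi)\,\mathbb E\,g(\phi(x_t)).\tag{1}$$
So a patch drawn from $w_t$ gains at most $\epsilon$ in expectation.

#### 4.2.2 Learning from a Single Reward

Crediting only the top patch gives a weighted second moment of order $N$. We reduce it in two ways. First, any fully visible patch could have been on top. Second, patches that agree on the part covered by the rest of the stack can share observations, because the background is uniform.

Fix a round and write $w=w_t$. For a stack $\sigma=(\phi_1,\dots,\phi_M)$, let $U_\sigma=\bigcup_jS(\phi_j)$. The *trace* $\mathrm{tr}_\sigma(\phi)$ is the partial assignment obtained by restricting $\phi$ to $S(\phi)\cap U_\sigma$. For a nonempty trace $\xi$, let $\tau_\sigma(\xi)$ be the least $j$ such that $S(\phi_j)$ meets the domain of $\xi$. Define
$$\lambda_\sigma(\phi,x)=A^{|S(\phi)\setminus U_\sigma|}\,\mathbf 1[x\text{ agrees with }\phi\text{ on }S(\phi)\setminus U_\sigma],$$
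$$\pi_\sigma(\xi,x)=\sum_{\psi:\ \mathrm{tr}_\sigma(\psi)=\xi}w(\psi)\,\lambda_\sigma(\psi,x).$$

Now let $\sigma$ be the sampled stack and $x$ the point played. Call $j$ *exposed* if $S(\phi_j)$ is disjoint from $S(\phi_1),\dots,S(\phi_{j-1})$. Let $\sigma_j$ be $\sigma$ with its $j$th patch deleted, and put $\xi_j=\mathrm{tr}_{\sigma_j}(\phi_j)$. Set
$$G(\phi)=\mathbf 1[\mathrm{tr}_\sigma(\phi)=\emptyset]\,\lambda_\sigma(\phi,x)+\sum_{\substack{j\text{ exposed}\\ \xi_j\ne\emptyset}}\frac{\mathbf 1[\mathrm{tr}_{\sigma_j}(\phi)=\xi_j]\;\lambda_{\sigma_j}(\phi,x)}{(1-\epsilon)\,\tau_{\sigma_j}(\xi_j)\,\pi_{\sigma_j}(\xi_j,x)}.\tag{2}$$
The denominators are positive, since $x$ agrees with every exposed patch.

**Proposition 4.4 (Estimator).** Under A.2–A.4, every active $\phi$ and every function $g$ satisfy $\mathbb E[G(\phi)g(x)]=\mathbb E\,g(\phi(x))$. Moreover,
$$\sum_\phi w(\phi)\,\mathbb E\,G(\phi)^2\le V:=3dA^d\log(ed/\epsilon)\,\min\{\rho,(d/\epsilon)^Q\}.$$

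The proof is in Appendix A.1.

## 5 Regret Bounds

**Theorem 5.1 (Upper Bound).** Assume A.1–A.4, and let $\Lambda=\log(KA^d)\log(6dT)$. With suitable $\eta$ and $\epsilon\ge1/(2\sqrt T)$, S&L satisfies
$$\mathbb E\max_\phi R(\phi)\le8d\sqrt\Lambda\;\Psi(\rho,Q).$$

*Proof Sketch.* Equation (1) and Proposition 4.4 give regret $\epsilon T+O(\sqrt{VT\log N})$. Tall stacks give the first term of $\Psi$. Short stacks cover few positions and leave few distinct traces, which gives the second. The full proof is in Appendix A.2.

Two of the lower bounds involve
$$\beta=\Pr[\mathrm{Bin}(d,1-1/A)>Q].$$
We always have $\beta\ge2^{-(Q+1)}$. If $Q<d/2$ or $A\ge d$, then $\beta\ge1/4$.

**Theorem 5.2 (Lower Bound).** Let $A\ge2$, $\rho\ge1$, $0\le Q<d$ and $T\ge16d$. There is a family $\mathcal S$ of at most $T^2$ sets, on at most $dT$ positions, such that $\mathcal S^{\rm int}$ has type $(d,\rho,Q)$ and
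$$\mathfrak R(\mathcal S^{\rm int})\ge\frac{c\sqrt\beta}{d\log T}\,\Psi(\rho,Q).$$

**Theorem 5.3 (Every Family).** Let $\mathcal S$ be any family of $d$-element sets with pairwise intersections of size at most $Q<d$. If some position lies in $\rho$ of the sets, then for every $T\ge1$,
$$\mathfrak R(\mathcal S^{\rm int})\ge\frac{c\sqrt\beta}{\log(2\rho)}\,\Psi(\rho,1).$$

In both theorems the hard rewards are Bernoulli, and their means change at most twice. In Theorem 5.3, $\Psi(\rho,1)=\Psi(\rho,Q)$ whenever $Q\le1$ or $T\ge\rho^3A^d$.

**Theorem 5.4 (Stationary Rewards).** Let $d\ge3$, $1\le Q<d$, $A\ge2$, $\rho\ge2$ and $T\ge1$. Put $\alpha=1-1/(d-1)$. There are decompositions $\mathcal D$ and $\mathcal D'$ of type $(d,\rho,Q)$, each with $K\le C_dT^d$, such that $\mathcal D$ is fixed and
$$\mathfrak R_{\rm st}(\mathcal D)\ge\frac{c_d}{\log(2T)}\,\Psi(\rho^\alpha,\alpha Q),\qquad \mathfrak R_{\rm st}(\mathcal D')\ge\frac{c_d}{\log(2T)}\,\Psi(\rho,\alpha Q).$$

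Theorems 5.2–5.4 are proved in Appendix B. Combining Theorems 5.1 and 5.2 gives the rate in the abstract.

**Corollary 5.5 (Explicit Minimax Rate).** Fix $d$ and $A$, and let $T\ge16d$. Over decompositions of type $(d,\rho,Q)$ with $K\le T^4$,
$$\sup_{\mathcal D}\mathfrak R(\mathcal D)=\tilde\Theta\big(\min\{\sqrt{\rho T},\;T^{(Q+1)/(Q+2)}\}\big),$$
where $\tilde\Theta$ hides constants depending on $d,A$ and powers of $\log T$.

**Interpretation.** In the setting of Corollary 5.5:

1. At the $\sqrt T$ rate, coordination costs a factor $\sqrt\rho$. The number of subproblems enters at most logarithmically.
2. If multiplicity is unrestricted, overlap changes the exponent. Overlaps of zero, one and two positions give $T^{1/2}$, $T^{2/3}$ and $T^{3/4}$.

By Theorem 5.4, the exponent also changes for stationary rewards and fixed decompositions. Triples that share at most one position already force regret $\tilde\Omega(T^{3/5})$.

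**Comparison to prior work.** For disjoint subproblems, independent copies of EXP3 (Auer et al., 2002) give $\tilde O(\sqrt{A^dT})$. For overlapping ones, the routine bandit version of Cai et al. (2024) credits only the top patch and gives $\tilde O(\sqrt{KA^dT})$. Theorem 5.1 replaces $K$ by $\rho$. For the sliding windows of Singh et al. (2026), $\rho\le d$ under any overlap schedule, so subproblem regret needs no term polynomial in $K$.

For the family of all $d$-subsets, with $d$ fixed, Theorem 5.1 gives $\tilde O((AT)^{d/(d+1)})$. This depends only logarithmically on $n$, whereas the routine bound grows as $n^{d/2}$.

## 6 Hard Instances

All three lower bounds use the same conflict. The reward penalizes nonzero blocks of positions, so a learner that leaves a region around $0$ has regret against patches that reset a block. The penalty is harmonic in the number of nonzero blocks. This keeps its range logarithmic without diluting the total gain of the resets.

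One further patch hides a bonus, which pays only when few other positions are nonzero. The learner therefore cannot test many candidates in one round. If it searches for the bonus, the resets gain. If it does not, the hidden patch gains.

Theorem 5.2 uses the polynomial designs of Nisan and Wigderson (1994), and Theorem 5.3 uses the sets through one position. Both hide the bonus in a poorly explored interval, a familiar device in nonstationary bandits (Garivier and Moulines, 2011). Theorem 5.4 keeps the bonus present throughout. It uses a random family in which sparse solutions contain few subproblems.

## 7 Conclusion

For time-varying rewards, regret on intervals and fixed subproblem size, we have determined the worst-case price of overlap up to logarithms.

For stationary rewards and a fixed decomposition, our bounds do not match. With unrestricted multiplicity and $d\ge3$, the optimal exponent lies between $1-1/(\alpha Q+2)$ and $1-1/(Q+2)$. Our results also assume a product domain, so they do not cover permutations. Finally, small subproblem regret is a local guarantee, and implies global optimality only with further structure.

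# Appendix

## A Algorithm Regret Bounds

### A.1 Proof of Proposition 4.4

A stack $\sigma$ of length $M$ has probability $P(\sigma)=\epsilon(1-\epsilon)^M\prod_jw(\phi_j)$. For a trace $\xi$, let $\nu_{\sigma,\xi}$ be the law of $\sigma(z)$ overwritten by $\xi$. This law is deterministic on $U_\sigma$ and uniform elsewhere. So if $\mathrm{tr}_\sigma(\phi)=\xi$, then $\phi(\sigma(z))$ has density $\lambda_\sigma(\phi,\cdot)$ with respect to $\nu_{\sigma,\xi}$.

**Insertion identity.** For every function $F$,
$$\mathbb E\sum_{\substack{j\text{ exposed}\\ \xi_j\neq\emptyset}}F(\sigma_j,\xi_j,x)=(1-\epsilon)\sum_\sigma P(\sigma)\sum_{\xi\ne\emptyset}\tau_\sigma(\xi)\int\pi_\sigma(\xi,x)F(\sigma,\xi,x)\,d\nu_{\sigma,\xi}.\tag{3}$$
Here $\xi$ ranges over the traces of active patches.

To prove (3), insert a patch $\psi$ with nonempty trace $\xi$ into $\sigma$ at index $j$. It is exposed exactly when $j\le\tau_\sigma(\xi)$. Every pair of a stack and an index counted on the left arises once in this way. The enlarged stack has probability $(1-\epsilon)w(\psi)P(\sigma)$. It acts as $\psi\circ\sigma$, because $\psi$ commutes with the patches above it. Summing the densities $\lambda_\sigma(\psi,\cdot)$ over $\psi$ and $j$ gives (3).

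**Mean.** Apply (3) to the sum in (2), multiplied by $g(x)$. The factor $(1-\epsilon)\tau\pi$ cancels. No mass is lost where $\pi=0$, since $w(\phi)>0$ forces $\lambda_\sigma(\phi,x)=0$ there. The result is
$$\sum_{\sigma:\ \mathrm{tr}_\sigma(\phi)\ne\emptyset}P(\sigma)\,\mathbb E_z\,g(\phi(\sigma(z))).$$
The first term of (2) contributes the same sum over stacks with empty trace. The total is $\mathbb E\,g(\phi(x))$.

**Second moment.** For a given $\phi$, at most one term of (2) is nonzero. The first term requires $S(\phi)$ to miss the whole stack, which excludes the others. Suppose that the terms $j\neq j'$ are both nonzero. Then $S(\phi)$ contains a position $i\in S(\phi_{j'})\subseteq U_{\sigma_j}$. Since $\mathrm{tr}_{\sigma_j}(\phi)=\xi_j$, also $i\in S(\phi_j)$. This is impossible, because exposed patches are disjoint.

We may therefore square term by term. The first term contributes at most $A^d$. For a trace $\xi$ with domain $B$,
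$$\sum_{\phi:\ \mathrm{tr}_\sigma(\phi)=\xi}w(\phi)\lambda_\sigma(\phi,x)^2\le A^{d-|B|}\,\pi_\sigma(\xi,x).$$
At most $A^{|B|}$ traces have domain $B$, and $\tau_\sigma$ depends only on the domain. By (3) and $\epsilon\le1/2$,
$$\sum_\phi w(\phi)\,\mathbb E\,G(\phi)^2\le A^d+2A^d\;\mathbb E\sum_B\frac1{\tau_\sigma(B)},\tag{4}$$
where $B$ ranges over the distinct nonempty sets $S\cap U_\sigma$ with $S$ active.

**Counting traces.** Fix $i\in U_\sigma$. By A.3, at most $\rho$ of the sets $B$ contain $i$.

For a second bound, map each such $B$ to $B\setminus\{i\}$ if $|B|\le Q$, and otherwise to some $Q$-element subset of $B\setminus\{i\}$. This map is injective, because by A.4 any $Q+1$ positions lie in at most one active set. As $|U_\sigma|\le dM$, the number of sets $B$ containing $i$ is at most
$$\sum_{l\le Q}\binom{dM}{l}\le\binom{dM+Q}{Q}\le d^Q\binom{M+Q}{Q}.$$
A set with $\tau_\sigma(B)=j$ contains one of the at most $d$ positions of $\phi_j$. Hence
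$$\sum_B\frac1{\tau_\sigma(B)}\le d\,H_M\min\Big\{\rho,\;d^Q\binom{M+Q}{Q}\Big\}.\tag{5}$$

The numbers $\epsilon^{Q+1}(1-\epsilon)^m\binom{m+Q}{Q}$, for $m\ge0$, form a negative binomial distribution. Its mean is $(Q+1)(1-\epsilon)/\epsilon\le d/\epsilon-1$. Since $H_m\le1+\log(1+m)$, Jensen's inequality gives
$$\mathbb E\Big[H_M\binom{M+Q}{Q}\Big]\le\epsilon^{-Q}\log(ed/\epsilon).$$
The case $Q=0$ gives $\mathbb E H_M\le\log(ed/\epsilon)$. Substituting these bounds into (5) and (4) proves the proposition. ∎

### A.2 Proof of Theorem 5.1

Let $\mathbb E_t$ denote expectation given the history before round $t$. Put
$$\ell_t(\phi)=\mathbb E_t[1-f_t(\phi(x_t))],\qquad\bar\ell_t=\sum_\phi w_t(\phi)\ell_t(\phi).$$
By Proposition 4.4 and the inequality $1/(1+y)\le1-y+y^2$ for $y\ge0$,
$$\mathbb E_t[1+\eta\hat\ell_t(\phi)]\le e^{\eta\ell_t(\phi)},\qquad\mathbb E_tZ_t\le e^{-\eta\bar\ell_t+\eta^2V}.$$
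So both of the products
$$X_\phi=\prod_{t\in\mathcal T(\phi)}(1+\eta\hat\ell_t(\phi))\,e^{-\eta\ell_t(\phi)},\qquad Y_\phi=\prod_{t\in\mathcal T(\phi)}Z_t\,e^{\eta\bar\ell_t-\eta^2V}$$
have expectation at most $1$.

Let $W_\phi=\sum_{t\in\mathcal T(\phi)}(\bar\ell_t-\ell_t(\phi))$. The update preserves total weight, so $v_{T+1}(\phi)\le1$, while $v_1(\phi)\ge1/N$. Therefore
$$X_\phi Y_\phi\ge N^{-1}e^{\eta W_\phi-\eta^2VT}.$$
By Cauchy–Schwarz, $\mathbb E\,e^{\eta W_\phi/2}\le\sqrt N\,e^{\eta^2VT/2}$. Sum over $\phi$, apply Jensen's inequality, and take $\eta=\sqrt{3\log N/(VT)}$. This gives
$$\mathbb E\max_\phi W_\phi\le\frac{3\log N}{\eta}+\eta VT=2\sqrt{3VT\log N}.$$

By (1) with $g=1-f_t$,
$$\mathbb E_t[f_t(\phi(x_t))-f_t(x_t)]\le\epsilon+\bar\ell_t-\ell_t(\phi).$$
Each summand of $R(\phi)$ lies in $[-1,1]$. By Hoeffding's lemma, replacing the summands with their conditional means changes the expected maximum by at most $\sqrt{2T\log N}$. For $\epsilon\ge1/(2\sqrt T)$, we obtain
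$$\mathbb E\max_\phi R(\phi)\le\epsilon T+7\sqrt{dA^d\Lambda T\,\min\{\rho,(d/\epsilon)^Q\}}.$$

Taking $\epsilon=1/(2\sqrt T)$ gives the bound $8\sqrt{d\rho A^d\Lambda T}$.

Next let $\delta=(A^d\Lambda/T)^{1/(Q+2)}$. Since $\Lambda\ge1$, we have $\delta\ge T^{-1/2}$. If $d\delta\le1/2$, taking $\epsilon=d\delta$ gives the bound $8d\delta T$. Otherwise that bound follows from $R(\phi)\le T$. Finally, $\delta T\le\sqrt\Lambda\,T(A^d/T)^{1/(Q+2)}$. The best of these two bounds and the trivial bound $T$ proves the theorem. ∎

## B Lower Bounds

All rewards in this appendix are Bernoulli. Fix a learner, and let $R^*$ be the supremum of $\max_\phi\mathbb E R(\phi)$ over the reward class in question.

### B.1 A Hidden Patch

**Lemma B.1.** Let $\gamma,\kappa>0$, $\mathcal C\subseteq\mathcal X$ and $h:\mathcal X\to[0,\infty)$, with $\gamma h\le1/4$ and $\gamma\kappa\le1/12$. Let $\phi$ be a patch with $h(\phi(x))\le h(x)+\kappa$ for all $x$. Write $I=\mathcal T(\phi)$ and $E_\phi=\phi(\mathcal C)$, and let $I\subseteq J\subseteq[T]$. Put
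$$f^0=\tfrac12-\gamma h,\qquad f^1=f^0+3\gamma\kappa\,\mathbf 1_{E_\phi}.$$
Let $\mathbb E_0$ refer to the environment that always uses $f^0$. Suppose that
$$\mathbb E_0\#\{t\in I:x_t\notin\mathcal C\setminus E_\phi\}\le\frac{|I|}{6},\qquad\mathbb E_0\#\{t\in J:x_t\in E_\phi\}\le\frac1{900\gamma^2\kappa^2}.$$
Then $\mathbb E R(\phi)\ge\gamma\kappa|I|$ in the environment that uses $f^1$ on $J$ and $f^0$ elsewhere.

*Proof.* All means lie in $[1/4,3/4]$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. So a play in $E_\phi$ during $J$ contributes divergence at most $48\gamma^2\kappa^2$, and other plays contribute none. By the chain rule and Pinsker's inequality, the two histories are within total variation distance $1/6$. In the second environment, the expected fraction of rounds in $I$ with $x_t\notin\mathcal C\setminus E_\phi$ is thus at most $1/3$.

The gain $f^1(\phi(x))-f^1(x)$ is at least $2\gamma\kappa$ on $\mathcal C\setminus E_\phi$. It is zero on $E_\phi$, where $\phi(x)=x$. Elsewhere it is at least $-\gamma\kappa$. Hence $\mathbb E R(\phi)\ge(\frac23\cdot2-\frac13)\gamma\kappa|I|$. ∎

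### B.2 Regret on Intervals

**Lemma B.2.** Let $S_1,\dots,S_s\in\mathcal S$ have union $\Omega$, where $s\le T$. Suppose we are given $D$ *candidates*, each an assignment $\phi$ of a set of $\mathcal S$ contained in $\Omega$, such that the points $\phi(0)$ are distinct and nonzero. Put $\theta=1$ if some position $i$ lies in every $S_a$ and is nonzero in every $\phi(0)$. Otherwise put $\theta=1/s$. Then
$$\mathfrak R(\mathcal S^{\rm int})\ge\frac{\min\{T/s,\ \sqrt{\theta DT}\}}{300(1+H_s)}.$$

*Proof.* Partition $\Omega$ into blocks $P_a\subseteq S_a$, some possibly empty. Let $b(x)$ count the blocks on which $x$ is nonzero. Put $h(x)=H_{b(x)}$, and add $\mathbf 1[x_i\ne0]$ if the position $i$ exists. Then $0\le h\le\kappa:=1+H_s$. Let $\mathcal C=\{x:b(x)=0\}$. The sets $E_\phi$ are disjoint from each other and from $\mathcal C$.

Consider the $s$ resets, each of which sets one $S_a$ to zero. No reset increases $h$. If $P_a$ is nonzero, resetting $S_a$ lowers $h$ by at least $1/b(x)$. The average decrease over the resets is therefore at least $1/s$ outside $\mathcal C$. It is at least $\theta$ on each $E_\phi$, since every reset clears $i$ when $i$ exists.

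Let $\gamma\le1/(12\kappa)$. Each reset has expected regret at most $R^*$ on $[T]$ under $f^0$, so
$$\mathbb E_0\#\{t:x_t\notin\mathcal C\}\le\frac{sR^*}{\gamma},\qquad\mathbb E_0\#\Big\{t:x_t\in\bigcup_\phi E_\phi\Big\}\le\frac{R^*}{\gamma\theta}.$$

Take $s$ disjoint intervals of length $L=\lfloor T/s\rfloor$. By Markov's inequality, some interval $I$ receives at most a $2/s$ share of both expected counts. Averaging over candidates then gives a $\phi$ with
$$\mathbb E_0\#\{t\in I:x_t\notin\mathcal C\}\le\frac{2R^*}{\gamma},\qquad\mathbb E_0\#\{t\in I:x_t\in E_\phi\}\le\frac{2R^*}{\gamma\theta sD}.$$
Suppose that
$$R^*\le\min\Big\{\frac{\gamma L}{12},\ \frac{\theta sD}{1800\gamma\kappa^2}\Big\}.$$
Then Lemma B.1 applies to $\phi$ with activation set $I$ and $J=I$. It gives $R^*\ge\gamma\kappa L$, a contradiction.

Choose $\gamma=\min\{1,\sqrt{\theta sD/L}\}/(12\kappa)$. We conclude that $R^*\ge\min\{L,\sqrt{\theta sDL}\}/(150\kappa)$. The claim follows from $L\ge T/(2s)$. ∎

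**Proof of Theorem 5.2.** Let $y=(T/A^d)^{1/(Q+2)}$, so that $y\le\sqrt T$ and $\sqrt{y^QA^dT}=T/y$. By Bertrand's postulate, there is a prime $s$ with
$$\max\{d,y\}\le s\le4\max\{d,y\}\le T.$$
Take the positions $[d]\times\mathbb F_s$, identifying $[d]$ with distinct field elements. Each polynomial of degree at most $Q$ has a graph consisting of $d$ positions. Two such graphs share at most $Q$ positions.

The polynomials fall into $s^Q$ classes under addition of constants, and the $s$ graphs in a class partition the positions. Let $\mathcal S$ be the union of $\rho'=\min\{\rho,s^Q,T\}$ classes. Then $\mathcal S^{\rm int}$ has type $(d,\rho,Q)$, and $|\mathcal S|\le T^2$.

Use one class as $S_1,\dots,S_s$. As candidates, take all assignments of sets in $\mathcal S$ with more than $Q$ nonzero entries. The support of such an assignment determines its set, so the points $\phi(0)$ are distinct. There are $D=\beta A^d\rho's$ candidates. Lemma B.2 gives
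$$\mathfrak R(\mathcal S^{\rm int})\ge\frac{c}{\log T}\min\Big\{\frac Ts,\ \sqrt{\beta\rho'A^dT}\Big\}.$$
Finally, $T/s\ge\min\{T,T/y\}/(4d)$ and $\sqrt{\rho'A^dT}\ge\Psi(\rho,Q)$. ∎

**Proof of Theorem 5.3.** Let $y=(T/A^d)^{1/3}$ and $s=\min\{\rho,\lceil y\rceil\}\le T$. Choose $s$ sets of $\mathcal S$ through a common position $i$. As candidates, take their assignments that are nonzero at $i$ and have more than $Q$ nonzero entries. The points $\phi(0)$ are distinct as before. For each set, the fraction of such assignments is
$$(1-1/A)\Pr[\mathrm{Bin}(d-1,1-1/A)\ge Q]\ge\beta/2.$$
Apply Lemma B.2 with $\theta=1$ and $D\ge\beta sA^d/2$. The theorem follows from $T/s\ge\frac12\min\{T,T/y\}$ and $\sqrt{sA^dT}\ge\Psi(\rho,1)$. ∎

### B.3 Stationary Rewards

Take the positions $[d]\times[s]$, with blocks $P_a=[d]\times\{a\}$. A *layer* is a family of pairwise disjoint sets, each with one position in every row $\{j\}\times[s]$.

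**Lemma B.3.** Let $1\le Q<d$, and let $\Delta$ be an integer with $1\le\Delta\le s^Q/2^{d+2}$. Put $p=\Delta^{-1/(d-1)}$ and $b_0=\lfloor ps/100\rfloor$. There are $\Delta$ layers such that:

1. together they contain at least $\Delta s/2$ sets;
2. any two among these sets and the blocks share at most $Q$ positions;
3. a union of at most $b_0+d$ blocks contains at most $\mu=\lceil e^2(d+1)^dps\log(4s)\rceil$ sets of the layers.

*Proof.* For each layer, draw independent uniform permutations $\omega_1,\dots,\omega_d$ of $[s]$. Form the sets $\{(j,\omega_j(a)):j\in[d]\}$ for $a\in[s]$.

A given set shares more than $Q$ positions with a given block, or with a given set of another layer, with probability at most $2^ds^{-Q-1}$. There are $\Delta s$ such comparisons, so the set has a conflict with probability at most $1/4$. Delete all sets with conflicts. With probability at least $1/2$, at least half of the sets remain.

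Since $\Delta\le s^{d-1}$, we have $ps\ge1$. Thus $b_1:=\min\{b_0+d,s\}\le(d+1)ps$. Fix a union of $b_1$ blocks. A uniform permutation maps $l$ given points into a given $b_1$-element set with probability at most $(b_1/s)^l$. So the union contains $\mu$ or more of the original sets with probability at most
$$\binom{\Delta s}{\mu}\Big(\frac{b_1}{s}\Big)^{d\mu}\le\Big(\frac{e(d+1)^dps}{\mu}\Big)^{\mu}\le e^{-\mu}\le(4s)^{-b_1}.$$
There are at most $s^{b_1}$ such unions, so property 3 fails with probability at most $1/4$. All three properties hold together with positive probability. ∎

**Proof of Theorem 5.4.**

*The decomposition.* Take the layers of Lemma B.3, with $\Delta=mq$ for positive integers $q$ and $m\le\min\{1/p,T\}$. Choose $m$ disjoint intervals of length $L=\lfloor T/m\rfloor$, and assign $q$ layers to each. The sets of a layer are active on its interval. The blocks are active on $[T]$. This decomposition has type $(d,q+1,Q)$, and it is fixed if $m=1$.

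*The rewards.* Let $b(x)$ count the nonzero blocks, and put
$$\mathcal C=\{x:b(x)\le b_0\},\qquad h(x)=(b_0+1)\max\{H_{b(x)}-H_{b_0},\,0\}.$$
Then $h\le2ps\log(4s)$, and a patch increases $h$ by at most $\kappa:=d$.

The candidates are the nowhere-zero assignments of the sets in the layers. There are $D\ge\Delta s(A-1)^d/2$ of them, and each interval holds at most a $2/m$ fraction. Set
$$\gamma=\min\Big\{\frac1{12\,d\,ps\log(4s)},\ \sqrt{\frac{D}{1800\,d^2T\mu}}\Big\}.$$
This satisfies the range conditions of Lemma B.1. Suppose, for a contradiction, that $R^*\le10^{-4}\gamma pmL$ over stationary rewards.

*Three counts.* We average three expected counts under $f^0$ over a uniformly chosen candidate $\phi$.

1. Resetting a block never increases $h$. Outside $\mathcal C$, the average decrease over the $s$ resets is $(b_0+1)/s\ge p/100$. Hence $\mathbb E_0\#\{t:x_t\notin\mathcal C\}\le100R^*/(\gamma p)$. The average number of such rounds in $\mathcal T(\phi)$ is at most $200R^*/(\gamma pm)\le L/50$.

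2. If $x\in E_\phi$, then $x$ is nonzero on all of $S(\phi)$, and $x$ and $S(\phi)$ determine $\phi$. A point of $\mathcal C$ has at most $b_0$ nonzero positions in the first row. It therefore lies in at most $b_0$ sets $E_\phi$ per layer. The average number of rounds in $\mathcal T(\phi)$ with $x_t\in\mathcal C\cap E_\phi$ is at most $mLqb_0/D\le2Lb_0/s\le L/50$.

3. A point of $E_\phi$ has at most $b_0+d$ nonzero blocks. By Lemma B.3, no point lies in more than $\mu$ sets $E_\phi$. The average number of rounds in $[T]$ with $x_t\in E_\phi$ is at most $T\mu/D$.

By Markov's inequality, for some candidate the first two counts sum to at most $2L/25<L/6$, and the third is at most $2T\mu/D\le1/(900\gamma^2d^2)$. Apply Lemma B.1 with $J=[T]$. The resulting environment is stationary, so $R^*\ge\gamma dL$. Since $pm\le1$, this is a contradiction.

Therefore $R^*\ge10^{-4}\gamma pT/2$. Substituting $\gamma$, and using $p\Delta=\Delta^\alpha$ and $A-1\ge A/2$, gives
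$$R^*\ge\frac{c_d}{\log(4s)}\min\Big\{\frac Ts,\ \sqrt{\Delta^\alpha A^dT}\Big\}.\tag{6}$$

*Choice of parameters.* Let
$$y=(T/A^d)^{1/(\alpha Q+2)},\qquad s=2^{d+2}\lceil y\rceil,\qquad\Delta_0=\lceil y\rceil^Q.$$
Every positive integer $\Delta\le\Delta_0$ is allowed in Lemma B.3, and gives $K\le(\Delta+1)s\le C_dT^d$. Also,
$$T/s\ge c_d\min\{T,T/y\},\qquad\sqrt{\Delta_0^\alpha A^dT}\ge T/y,\qquad\log(4s)\le C_d\log(2T).$$

For $\mathcal D$, take $m=1$ and $q=\min\{\rho-1,\Delta_0\}$. Then $\Delta^\alpha\ge\frac12\min\{\rho^\alpha,\Delta_0^\alpha\}$, and (6) gives the first bound.

For $\mathcal D'$, take $q=\min\{\rho-1,\lfloor\Delta_0^\alpha\rfloor\}$ and $m=\lfloor q^{1/(d-2)}\rfloor$. Then
$$\tfrac12q^{1/\alpha}\le\Delta\le q^{1/\alpha}\le\Delta_0.$$
Since $m^{d-1}\le mq=\Delta$, we have $m\le1/p\le\lceil y\rceil\le T$, as required. Finally, $\Delta^\alpha\ge q/2\ge\frac14\min\{\rho,\Delta_0^\alpha\}$, and (6) gives the second bound. ∎
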